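# ON THE EXACT RATE OF CONVERGENCE OF GMRES FOR RANDOMLY PERTURBED EQUATIONS OF THE SECOND KIND

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K$ be a possibly nonnormal Hilbert space operator with $p$-summable singular values, and let $\lambda I+K$, $\lambda\ne0$, be invertible. Let $E$ be an arbitrarily small complex Gaussian perturbation whose variances have product form and decay polynomially in a basis adapted to $K$. It is shown that, for each fixed $f\neq0$, the relative GMRES residuals for $(\lambda I+K+E)u=f$ almost surely follow, from some step on, a deterministic log-concave curve, up to a bounded number of iterations. The curve does not depend on $f$. It is obtained from products of singular values of the weighted resolvent of $K$. For matrices, the same description holds at every step with high probability, up to polynomial factors.

**Key words.** GMRES method, superlinear convergence, compact operators, singular values, random perturbations, subharmonic functions

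**AMS subject classifications.** 65F10, 65J10, 47B10, 60B20

## 1. Introduction.

When $K$ is compact and $\lambda\ne0$, Krylov subspace methods for an invertible operator $A=\lambda I+K$ are usually analyzed through the singular values $\sigma_j(K)$. Winther [20] did so for conjugate gradients. For GMRES [18], Moret [14] proved that the residuals satisfy

$$\|r_n\|\le\|f\|\prod_{1\le j\le n}\sigma_j(K)\,\sigma_j(A^{-1}).\tag{1.1}$$

Blechta [4] extended this approach to compact perturbations of other operators. Nevanlinna [15, Chap. 5] and Hyvönen and Nevanlinna [13] related the decay of the residuals to the growth of the resolvent.

These results do not identify the convergence curve, and (1.1) can exceed it by an exponential factor. For nonnormal problems the eigenvalues do not identify it either [10], and each of the standard bounds can be misleading [7]. Sharper descriptions are known in special cases. For sequences of positive definite matrices, Beckermann and Kuijlaars [3] estimated the $n$th root of the conjugate gradient error by a constrained energy problem. Beckermann and Helart [2] turned this into an inequality for a single matrix, for a class of eigenvalue distributions. Chen, Greenbaum, and Trogdon [5] found the limiting GMRES residual, at a fixed step, for the identity plus a large Gaussian matrix.

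In this paper we determine the convergence curve for almost every perturbation of an arbitrary $K$ with $p$-summable singular values. In a basis adapted to $K$, the perturbation has entries $c_jg_{jk}c_k$, where the $g_{jk}$ are independent complex Gaussians. One may take $c_j=\varepsilon j^{-\beta}$ with any $\varepsilon>0$ and $\beta\ge2$. We construct a deterministic log-concave sequence $\Gamma_n$ such that, for each fixed $f\ne0$, the residuals of the perturbed equation almost surely satisfy

$$\Gamma_{n+a}\le\|r_n\|/\|f\|\le\Gamma_{n-a}\qquad\text{for all large }n.\tag{1.2}$$

The integer $a$ depends only on two decay exponents. Thus, in infinite dimension, the number of steps needed to reach a small tolerance is known a priori up to an additive constant. To our knowledge, no two-sided estimate of this precision was available for general nonnormal operators. The lower estimate concerns the perturbed equation only, and $\Gamma_n$ depends on the $c_j$. An upper estimate of the same form holds for $K$ itself. We work in exact arithmetic and do not optimize $a$.

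Several ideas are borrowed. Treating the resolvent as a meromorphic function comes from [13, 15]. The extremal problem defining $\Gamma_n$ is modeled on the dual [6] of the energy problem of [3]. Regularization by Gaussian noise follows [19, 12, 1], and [12] uses perturbations of the same form as ours. Moment formulas like those in Lemma 1 are familiar in random matrix theory [8]. Our main step is to show that the perturbed Fredholm determinant, its adjugate, and its derivative at its zeros are all controlled by one deterministic function, with only polynomial losses.

## 2. Two-sided convergence results for GMRES.

Throughout, $H$ is a complex Hilbert space with a finite or countable orthonormal basis $e_1,e_2,\dots$. The scalar product is linear in its first argument. We write $P_m$ for the orthogonal projection onto $\operatorname{span}\{e_j:j\le m\}$, $Q_m=I-P_m$, and $\|\cdot\|_1$ for the trace norm. After scaling, $\lambda=1$ and $\|f\|=1$.

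Let $A=I+K$ be invertible and let $Ce_j=c_je_j$. We assume that, for some $0<\alpha\le1/2$, $\beta\ge2$, and an integer $L\ge2$,

$$\|KQ_m\|\le L(m+1)^{-\alpha}\quad(m\ge0),\qquad L^{-1}j^{-\beta}\le c_j\le Lj^{-2},\qquad\|Q_Lf\|\le\tfrac12.\tag{2.1}$$

The first condition implies $\sigma_j(K)\le Lj^{-\alpha}$. Conversely, if the singular values are $p$-summable, it holds with $\alpha=\min(1/p,1/2)$ in the basis of right singular vectors, interlaced if necessary with a basis of the kernel. The last condition holds for every $f$ once $L$ is large.

Let $g_{jk}$ be independent random variables with density $\pi^{-1}e^{-|z|^2}$ on $\mathbb C$, and set

$$\langle Ee_k,e_j\rangle=c_jg_{jk}c_k,\qquad\tilde K=K+E,\qquad\tilde A=I+\tilde K.$$

From now on, $r_n$ is the $n$th GMRES residual for $\tilde Au=f$ with zero initial guess. It is the vector $p(\tilde A)f$ of least norm with $\deg p\le n$ and $p(0)=1$. We denote by $\psi_n(\tilde A)$ the minimum of $\|p(\tilde A)\|$ over the same polynomials, so that $\|r_n\|\le\psi_n(\tilde A)$.

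Put $B_\zeta=I+\zeta K$, $\tilde B_\zeta=I+\zeta\tilde K$, and $\ell=\lceil2/\alpha\rceil$. Let $\Delta(\zeta)=\det_\ell B_\zeta$ be the regularized determinant [9, Chap. IV]. We call $\zeta$ *regular* if $\Delta(\zeta)\ne0$. For regular $\zeta$ we define $W(\zeta)>0$ by

$$W(\zeta)^2=|\Delta(\zeta)|^2\int_0^\infty e^{-s}\prod_{j\ge1}\bigl(1+s\,\sigma_j(T_\zeta)^2\bigr)\,ds,\qquad T_\zeta=\zeta\,CB_\zeta^{-1}C.\tag{2.2}$$

We shall see that $W$ extends to a positive continuous function on $\mathbb C$.

For $t\ge0$, let $\mathcal V_t$ be the set of subharmonic functions $v$ on $\mathbb C$, including $v\equiv-\infty$, such that $v\le\log W$ and $v(\zeta)-t\log|\zeta|$ is bounded above near $0$. (See [17] for the facts on subharmonic functions used below.) We set

$$\Gamma_t=\sup_{v\in\mathcal V_t}\frac{e^{v(1)}}{W(1)},\tag{2.3}$$

and $\Gamma_t=1$ for $t<0$. Multiplying $\Delta$ by an entire function without zeros does not change $\Gamma_t$. Hence $\Gamma_t$ depends only on $K$ and $C$.

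We use the following convention. The letter $a$ denotes positive constants that depend only on $\alpha$ and $\beta$ and may change from line to line. With $\Lambda=\Lambda(\zeta)=L(1+|\zeta|)$, the notation $X\preceq Y$ means $X\le\Lambda^aY$. Since $\Lambda\ge2$, numerical factors can be absorbed in it.

The variable $\Xi=\sum_kk^{1/2}\|Ee_k\|$ has mean at most $3L^2$. Hence $E$ is almost surely of trace class, and the event $\mathcal G=\{\Xi\le L^8\}$ has probability at least $1-1/(10L)$. On $\mathcal G$ we have

$$\|E\|_1\le L^8,\qquad\|\tilde KQ_m\|\le L^9(m+1)^{-\alpha},\qquad\sum_j\sigma_j(\tilde K)^\ell\le2L^{9\ell}.\tag{2.4}$$

Our main tool is the random function

$$D(\zeta)=\Delta(\zeta)\det(I+\zeta B_\zeta^{-1}E)=\det\nolimits_\ell(\tilde B_\zeta)\,\exp\Bigl(-\sum_{k=1}^{\ell-1}\frac{(-\zeta)^k}{k}\operatorname{tr}(\tilde K^k-K^k)\Bigr).$$

The second equality follows by comparing the Taylor series of the logarithms at $0$. Thus $D$ is entire and $D(0)=1$. Its zeros $\zeta_j$ are the points for which $-1/\zeta_j$ is an eigenvalue of $\tilde K$, counted with algebraic multiplicity. In particular, $D(\zeta)\tilde B_\zeta^{-1}$ is entire. On $\mathcal G$, by (2.4),

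$$\Bigl|\frac{D'}{D}\Bigr|=\Bigl|\sum_{k=1}^{\ell-1}(-\zeta)^{k-1}\operatorname{tr}(\tilde K^k-K^k)+(-\zeta)^{\ell-1}\operatorname{tr}(\tilde K^\ell\tilde B_\zeta^{-1})\Bigr|\preceq1+\|\tilde B_\zeta^{-1}\|.\tag{2.5}$$

These deterministic facts also apply to $E=0$, for which $D=\Delta$. Consequently, we can fix $\rho=L^{-a}\le L^{-9}/2$ so small that, on $\mathcal G$,

$$\|\tilde B_\zeta^{-1}\|\le2,\qquad\tfrac12\le|D(\zeta)|\le2,\qquad\tfrac12\le W(\zeta)\le3\qquad\text{for }|\zeta|\le\rho.\tag{2.6}$$

For the last bound, note that $\sum_j\sigma_j(T_\zeta)^2\le1/2$ in this disc, so the integral in (2.2) lies between $1$ and $2$.

LEMMA 1. *Let $T\ne0$ be an $m\times m$ matrix, $G_m=[g_{jk}]_{j,k\le m}$, $Z=\det(I+G_mT)$, and $h(s)=e^{-s}\prod_j(1+s\sigma_j(T)^2)$. Then, for $s\ge0$ and $x>0$,*

$$\mathbb E|Z|^2=\int_0^\infty h,\qquad h(s)\,\mathbb P(|Z|^2<x)\le x\,(s+\|T\|^{-2}).\tag{2.7}$$

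*Proof.* By the unitary invariance of $G_m$, we may take $T=\operatorname{diag}(\tau_j)$ with $\tau_j=\sigma_j(T)$. Then $Z$ is the sum of the principal minors of $G_mT$. Distinct principal minors of $G_m$ are orthogonal, and one of order $k$ has second moment $k!=\int_0^\infty s^ke^{-s}ds$. This proves the identity.

Let $Y$ consist of the last $m-1$ columns of $I+G_mT$. We have $|Z|^2=\det(Y^*Y)\,|\langle e_1+\tau_1G_me_1,\nu\rangle|^2$, where $\nu$ is a unit vector orthogonal to these columns. Conditioning on $Y$ gives

$$\mathbb P(|Z|^2<x)\le x\,\tau_1^{-2}\,\mathbb E\det(Y^*Y)^{-1}.$$

For $w=(w_2,\dots,w_m)$, put $\theta(w)=\sum_{j\ge2}\tau_j^2|w_j|^2$. The vector $Yw$ is Gaussian with mean $(0,w)$ and covariance $\theta(w)I$. Therefore

$$\mathbb E\det(Y^*Y)^{-1}=\pi^{1-m}\int\mathbb E\,e^{-\|Yw\|^2}dw=\pi^{1-m}\int\frac{e^{-\|w\|^2/(1+\theta(w))}}{(1+\theta(w))^{m}}\,dw.$$

The substitution $y=w/\sqrt{1+\theta(w)}$ has Jacobian $(1+\theta(w))^{-m}$ and range $\{\theta(y)<1\}$. Hence the last expression is at most

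$$\pi^{1-m}\int e^{s(1-\theta(y))-\|y\|^2}dy=\frac{e^s}{\prod_{j\ge2}(1+s\tau_j^2)}=\frac{1+s\tau_1^2}{h(s)}.$$

This gives the inequality. ∎

For given $\zeta$, let $M=\min\{\lceil(2\Lambda^9)^{1/\alpha}\rceil,\dim H\}$. Then $M\preceq1$, $\|Q_Mf\|\le1/2$, and $c_j^{-1}\preceq1$ for $j\le M$. Let $B$ be either $B_\zeta$ or, on $\mathcal G$, $\tilde B_\zeta$. By (2.1) and (2.4),

$$\|(B-I)Q_M\|\le\tfrac12.\tag{2.8}$$

Write $B$ in blocks $B_{ik}$ with respect to $H=P_MH\oplus Q_MH$, and set

$$J=B_{12}B_{22}^{-1},\qquad S=B_{11}-JB_{21}.$$

Then $\|B_{22}^{-1}\|\le2$, $\|J\|\le1$, and $\|B\|+\|S\|\preceq1$.

LEMMA 2. *If such a $B$ is invertible, then $1\preceq\|B^{-1}\|\preceq\|P_MB^{-1}P_M\|$.*

*Proof.* The first bound follows from $\|B\|\preceq1$. The block inversion formula gives $P_MB^{-1}P_M=S^{-1}$ and $\|B^{-1}\|\preceq1+\|S^{-1}\|$. Finally, $1\preceq\|S^{-1}\|$ because $\|S\|\preceq1$. ∎

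LEMMA 3. *We have $W(\zeta)^2=\mathbb E|D(\zeta)|^2$. This extends $W$ continuously to $\mathbb C$, and $\log W$ is subharmonic. For regular $\zeta$ and all $\eta>0$,*

$$\mathbb P\bigl(\mathcal G\cap\{|D(\zeta)|<\eta W(\zeta)\}\bigr)\preceq\eta^2,\tag{2.9}$$

$$\mathbb E\bigl[\mathbf 1_{\mathcal G}\|D(\zeta)\tilde B_\zeta^{-1}\|^2\bigr]\preceq W(\zeta)^2.\tag{2.10}$$

*Proof.* Fix a regular $\zeta$, and let $h$ be the integrand in (2.2). It is integrable, since $h(s)\le\exp(-s+2\sqrt s\,\|T_\zeta\|_1)$. The variables

$$Z_m=\det(I+\zeta B_\zeta^{-1}P_mEP_m)=\det(I+G_mP_mT_\zeta P_m)$$

converge almost surely to $Z=D(\zeta)/\Delta(\zeta)$. They form a martingale, because averaging a holomorphic polynomial over some of the $g_{jk}$ amounts to setting them to zero. Moreover, $\sigma_j(P_mT_\zeta P_m)$ increases to $\sigma_j(T_\zeta)$. By Lemma 1 the martingale is bounded in $L^2$, so it converges in $L^2$. Together with Fatou's lemma, this shows that (2.7) holds for $Z$ and $T_\zeta$.

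In particular, $\mathbb E|D|^2=W^2$ is bounded on every circle of regular points. By Cauchy's formula, $\zeta\mapsto D(\zeta)$ is an entire function with values in $L^2(\mathbb P)$. Its norm is therefore continuous and has a subharmonic logarithm.

For $|\zeta|\le\rho$, both estimates follow from (2.6). Let $|\zeta|\ge\rho$. By Lemma 2,

$$1\preceq\|B_\zeta^{-1}\|\preceq\|T_\zeta\|.\tag{2.11}$$

The operator $B_\zeta^{-1}-(I+\zeta KQ_M)^{-1}$ has rank at most $M$. By (2.8), it follows that $\sigma_{M+j}(T_\zeta)\le2|\zeta|L^2j^{-2}$. Thus

$$\frac{h'(s)}{h(s)}=-1+\sum_j\frac{\sigma_j(T_\zeta)^2}{1+s\sigma_j(T_\zeta)^2}\le-1+\frac Ms+\frac{2|\zeta|L^2}{\sqrt s}\le-\frac12\qquad(s\ge s_0)$$

for some $s_0\preceq1$. Hence $\int_{s_0+2}^\infty h\le e^{-1}\int_{s_0}^\infty h$, and so $\int_0^{s_0+2}h\ge\frac12\int_0^\infty h$. Integrating the inequality in (2.7) over $[0,s_0+2]$, with $x=\eta^2\int_0^\infty h$, we obtain (2.9).

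Finally, $D(\zeta)$ is an affine function of each $g_{jk}$, with slope $\zeta c_jc_k\langle D(\zeta)\tilde B_\zeta^{-1}e_j,e_k\rangle$. The second moment of this slope is thus at most $W(\zeta)^2$. Summing over $j,k\le M$ and using Lemma 2, we obtain (2.10). ∎

Below, $d^2\zeta$ denotes area measure.

LEMMA 4. *The function $W$ is positive. Every entire function $R$ with values in a Banach space satisfies*

$$\|R(\zeta)\|^2\preceq W(\zeta)^2\int_{|\xi-\zeta|\le\rho/2}\frac{\|R(\xi)\|^2}{W(\xi)^2}\,d^2\xi.\tag{2.12}$$

*Proof.* Let $\zeta$ and $\xi$ be regular, with $|\xi-\zeta|\le1$. By Lemma 3 and Markov's inequality, there is a realization in $\mathcal G$ for which

$$W(\zeta)\preceq|D(\zeta)|\le4W(\zeta),\qquad\|D(\zeta)\tilde B_\zeta^{-1}\|\preceq W(\zeta),\qquad W(\xi)\preceq|D(\xi)|.$$

Indeed, for suitable exponents, each of these four inequalities fails on $\mathcal G$ with probability at most $1/10$.

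For this realization, $\|\tilde B_\zeta^{-1}\|\preceq1$. If $|\xi-\zeta|<\Lambda^{-a}$ with $a$ large enough, a Neumann series shows that the norm of the inverse at most doubles along the segment from $\zeta$ to $\xi$. After a further increase of $a$, (2.5) gives $|D(\xi)|\le2|D(\zeta)|$. Hence

$$W(\xi)\preceq W(\zeta)\qquad\text{for }|\xi-\zeta|<\Lambda^{-a}.$$

By continuity, this also holds at nonregular points. Since $W\ge|\Delta|$, it follows that $W>0$. The mean value inequality for $\|R\|^2$, on the disc of radius $\min(\Lambda^{-a},\rho/2)$, now gives (2.12). ∎

To control the components of $f$ along the left eigenvectors, we set

$$\kappa(\zeta)=\inf_{\|y\|=1}\bigl(\|\tilde B_\zeta^*y\|+|\langle f,y\rangle|\bigr).$$

LEMMA 5. *For all $\zeta$ and all $\eta>0$, $\mathbb P(\mathcal G\cap\{\kappa(\zeta)<\eta\})\preceq\eta^4$.*

*Proof.* We may assume that $\eta\le1/30$ and, by (2.6), that $|\zeta|\ge\rho$. Suppose that the event occurs, with a unit vector $y$, and use the block notation for $B=\tilde B_\zeta$. Put

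$$y_1=P_My,\qquad d=Q_My+J^*y_1,\qquad f'=P_Mf-JQ_Mf.$$

Then

$$B^*y=(S^*y_1+B_{21}^*d,\ B_{22}^*d),\qquad\langle f,y\rangle=\langle f',y_1\rangle+\langle Q_Mf,d\rangle.$$

It follows that $\|d\|\le2\eta$, $\|y_1\|\ge1/2-\eta$, $\|S^*y_1\|\preceq\eta$, and $|\langle f',y_1\rangle|\le2\eta$. Also, $\|f'\|\ge(\sqrt3-1)/2>1/3$. Thus the component $y'$ of $y_1$ orthogonal to $f'$ satisfies $\|y'\|\ge1/4$ and $\|S^*y'\|\preceq\eta$.

Now condition on the $g_{jk}$ with $\max(j,k)>M$. They determine whether (2.8) holds. When it does, they determine $f'$ and the matrix $S_0$ in $S=S_0+\zeta CG_MC$, where $C$ is restricted to $P_MH$. The nonzero vector $x=Cy'$ lies in a fixed hyperplane of $P_MH$ and satisfies

$$\|(\bar\zeta^{-1}C^{-1}S_0^*C^{-1}+G_M^*)x\|\le t\|x\|$$

with a deterministic $t\preceq\eta$.

In an orthonormal basis of the hyperplane, this operator is an $M\times(M-1)$ matrix whose columns are independent shifted standard Gaussian vectors. The inequality forces some column to lie within $t\sqrt M$ of the span of the others. That span has codimension at least two, so this has probability at most $(t^2M)^2$ for each column. The total is at most $M^3t^4\preceq\eta^4$. ∎

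LEMMA 6. *There is $b$, depending only on $\alpha$ and $\beta$, such that with probability at least $1-1/L$ the event $\mathcal G$ occurs and the following hold.*

(i) *$|D(\zeta)|+\|D(\zeta)\tilde B_\zeta^{-1}\|\preceq W(\zeta)$ for all $\zeta$.*

(ii) *$W(1)\le L^a|D(1)|$.*

(iii) *$\int W|D|^{-1}\Lambda^{-b}\,d^2\zeta<\infty$.*

(iv) *At every zero $\zeta_j$ of $D$, $W(\zeta_j)\preceq|D'(\zeta_j)|$. Moreover, $1\preceq|\langle f,y_j\rangle|$ for every unit vector $y_j\in\ker\tilde B_{\zeta_j}^*$.*

*Proof.* Put $d\omega=\Lambda^{-b}d^2\zeta$ and consider

$$X_1=\int\frac{\|D\tilde B_\zeta^{-1}\|^2}{W^2}\,d\omega,\qquad X_2=\int\frac W{|D|}\,d\omega,\qquad X_3=\int\kappa^{-3}\,d\omega,$$

$$X_4=\liminf_{k\to\infty}\ \frac{k^2}{\pi}\,\omega\{\zeta:|D(\zeta)|<W(\zeta)/k\}.$$

By Lemmas 3 and 5, Fubini's theorem, and Fatou's lemma, $\mathbb E[\mathbf 1_{\mathcal G}X_i]\le\int\Lambda^{a-b}d^2\zeta$ for each $i$, with $a$ independent of $b$. For large $b$ this is at most $1/(10L)$. By (2.9), assertion (ii) fails on $\mathcal G$ with probability at most $1/(10L)$ if its exponent is large. So, with the required probability, $\mathcal G$ and (ii) hold and all $X_i\le1$.

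Then (iii) is immediate. Assertion (i) follows from $X_1\le1$, Lemma 4, and $|D|\le\|\tilde B_\zeta\|\,\|D\tilde B_\zeta^{-1}\|$.

Near a simple zero $\zeta_j$, the set $\{|D|<W/k\}$ has area asymptotic to $\pi k^{-2}W(\zeta_j)^2/|D'(\zeta_j)|^2$. Near a multiple zero, its area is of larger order than $k^{-2}$. Hence $X_4\le1$ gives the first part of (iv).

Finally, suppose that $|\langle f,y_j\rangle|\le\eta$ with $0<\eta\le1$. Since $\|\tilde K\|\le L^9$, we have $\kappa\le2\eta$ on the disc with center $\zeta_j$ and radius $\eta L^{-9}$. Thus

$$1\ge X_3\ge\pi\eta^2L^{-18}(2\eta)^{-3}(2\Lambda(\zeta_j))^{-b},$$

that is, $1\preceq\eta$. ∎

LEMMA 7. *The function $\Gamma_t$ is nonincreasing and log-concave, $\Gamma_0=1$, and $\Gamma_t^{1/t}$ decreases to $0$. We have $\Gamma_n>0$ for all integers $n\le\dim H$. Moreover, let $t\ge k\ge0$, and let $v\le\log(\Lambda^kW)$ be subharmonic on $\mathbb C$, with $v-t\log|\zeta|$ bounded above near $0$. Then*

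$$e^{v(1)}\le6\,(2L/\rho)^k\,W(1)\,\Gamma_{t-k}.\tag{2.13}$$

*Proof.* The sets $\mathcal V_t$ decrease and $\log W\in\mathcal V_0$. Taking convex combinations of their elements shows that $\log\Gamma_t$ is concave, so $\Gamma_t^{1/t}$ is nonincreasing. If $v\in\mathcal V_t$, then $v-t\log|\zeta|$ extends subharmonically across $0$. The maximum principle gives $\Gamma_t\le r^{-t}\max_{|\zeta|=r}W(\zeta)/W(1)$ for every $r>1$. Hence $\Gamma_t^{1/t}\to0$.

Next, project $D(\zeta)$ in $L^2(\mathbb P)$ onto the closed span of the monomials of degree $n$ in the $g_{jk}$. This gives an entire function of norm at most $W$. By the proofs of Lemmas 1 and 3, its squared norm is $n!\,|\Delta|^2$ times the $n$th elementary symmetric function of the $\sigma_j(T_\zeta)^2$. The logarithm of its norm therefore belongs to $\mathcal V_n$. It is finite at $\zeta=1$ when $n\le\dim H$, because $T_1$ is injective. Thus $\Gamma_n>0$.

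For the last assertion, note that $\Lambda/|\zeta|\le2L/\rho$ for $|\zeta|\ge\rho$. Hence $e^v|\zeta|^{-k}\le(2L/\rho)^kW$ there. By the maximum principle and (2.6), the same holds for $|\zeta|\le\rho$ with an additional factor $6$. So $v-k\log|\zeta|-\log(6(2L/\rho)^k)$ belongs to $\mathcal V_{t-k}$. ∎

We also need the following one-dimensional case of the Ohsawa–Takegoshi extension theorem.

LEMMA 8 (see [16] and also [11]). *There is an absolute constant $c_0$ with the following property. If $\varphi$ is subharmonic on $\mathbb C$ and $\varphi(1)>-\infty$, then there is an entire function $R$ such that*

$$R(1)=e^{\varphi(1)},\qquad\int|R|^2e^{-2\varphi}(1+|\zeta|)^{-4}\,d^2\zeta\le c_0.$$

THEOREM 1. *Let $A=I+K$ be invertible, let $\|f\|=1$, and assume* (2.1). *There is an integer $a$, depending only on $\alpha$ and $\beta$, such that with probability at least $1-1/L$ the operator $\tilde A$ is invertible and*

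$$L^{-a}\,\Gamma_{n+a}\le\|r_n\|\le\psi_n(\tilde A)\le L^a\,\Gamma_{n-a}\qquad\text{for all }n\ge0.\tag{2.14}$$

*Moreover, with probability one,*

$$\Gamma_{n+a}\le\|r_n\|\le\psi_n(\tilde A)\le\Gamma_{n-a}\qquad\text{for all sufficiently large }n.\tag{2.15}$$

*Proof.* We work on the event of Lemma 6. By (i) and (ii), $\|\tilde A^{-1}\|\le L^a$ and

$$L^{-a}W(1)\le|D(1)|\le L^aW(1).\tag{2.16}$$

We first prove the upper estimate. The number $\psi_n(\tilde A)$ is the distance from $I$ to the span of the operators $\tilde A\tilde K^j$, $0\le j<n$. By the Hahn–Banach theorem, there is a linear functional $\Phi$ of norm at most one that vanishes on this span and has $\Phi(I)=\psi_n(\tilde A)$. Consider the entire function

$$R(\zeta)=\Phi\bigl(\tilde A\,D(\zeta)\tilde B_\zeta^{-1}\bigr).$$

We have $R(1)=D(1)\psi_n(\tilde A)$. The Neumann series of $\tilde B_\zeta^{-1}$ shows that $R$ vanishes at $0$ to order at least $n$. By (i), $|R|\le\Lambda^kW$ for an integer $k$ depending only on $\alpha$ and $\beta$. For $n\ge k$, the upper estimate follows from (2.13) with $v=\log|R|$, together with (2.16). For $n<k$ it is trivial.

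We turn to the lower estimate. Let $k$ now be a positive integer to be chosen; the exponents hidden in $\preceq$ will not depend on it. Take $v\in\mathcal V_{n+k}$ with $v(1)>-\infty$. (If there is none, then $\Gamma_{n+k}=0$ and there is nothing to prove.) Lemma 8, applied to $\varphi=v-k\log|\zeta|$, gives an entire function $R$ with $R(1)=e^{v(1)}$ and

$$\int|R|^2e^{-2v}|\zeta|^{2k}(1+|\zeta|)^{-4}\,d^2\zeta\le c_0.$$

Near $0$, the weight in this integral is at least a positive multiple of $|\zeta|^{-2n}$. Hence $R$ vanishes there to order at least $n$. Since $v\le\log W$, Lemma 4 gives

$$|R(\zeta)|\preceq(2/|\zeta|)^kW(\zeta)\le(4L/\rho)^k\Lambda^{-k}W(\zeta)\qquad(|\zeta|\ge\rho).\tag{2.17}$$

Write $r_n=p(\tilde A)f$ and put $q(\zeta)=p(1-1/\zeta)$. Then $q(1)=1$, $q$ is bounded at infinity, and its pole at $0$ has order at most $n$. By (iv), the zeros of $D$ are simple. Hence

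$$F(\zeta)=\frac{q(\zeta)R(\zeta)}{(\zeta-1)D(\zeta)}$$

is holomorphic except for at most simple poles at $1$ and at the $\zeta_j$. If $k$ is large enough, (2.17) and (iii) show that $F$ is integrable over $|\zeta|\ge2$. So there are circles centered at $0$, with radii tending to infinity, on which $\oint|F|\,|d\zeta|\to0$. The residue theorem yields

$$\frac{e^{v(1)}}{|D(1)|}\le\sum_j\frac{|q(\zeta_j)|\,|R(\zeta_j)|}{|\zeta_j-1|\,|D'(\zeta_j)|}.\tag{2.18}$$

For $y_j$ as in (iv), we have $\langle r_n,y_j\rangle=q(\zeta_j)\langle f,y_j\rangle$, and therefore $|q(\zeta_j)|\preceq\|r_n\|$. Furthermore, $|\zeta_j|\ge L^{-9}\ge\rho$. Since $1-1/\zeta_j$ is an eigenvalue of $\tilde A$, we also have $|\zeta_j-1|\ge|\zeta_j|/\|\tilde A^{-1}\|\ge L^{-a}$. By (2.17) and (iv), the $j$th term of (2.18) is at most

$$(4L/\rho)^k\,\Lambda(\zeta_j)^{a-k}\,\|r_n\|,$$

with $a$ independent of $k$.

We now fix $k\ge a+\ell$, depending only on $\alpha$ and $\beta$, and large enough for the integrability of $F$. By Weyl's inequality [9, Chap. II] and (2.4),

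$$\sum_j\Lambda(\zeta_j)^{a-k}\le\sum_j|\zeta_j|^{-\ell}\le\sum_j\sigma_j(\tilde K)^\ell\le2L^{9\ell}.$$

Thus (2.18) and (2.16) give $e^{v(1)}\le L^aW(1)\|r_n\|$, with a new $a$. Taking the supremum over $v$ completes the proof of (2.14).

Finally, (2.1) remains true when $L$ is increased, and neither $a$ nor $\Gamma_t$ depends on $L$. Hence, almost surely, (2.14) holds for some $L$. By Lemma 7, $\Gamma_{t+1}\le\Gamma_t^{1/t}\,\Gamma_t\le L^{-a}\Gamma_t$ for large $t$. Replacing $a$ by $a+1$, we get (2.15). ∎

COROLLARY 1. *Under the assumptions of Theorem* 1, *let $\dim H=\infty$. Then, almost surely, for all sufficiently small $\tau>0$,*

$$\bigl|\min\{n:\|r_n\|\le\tau\}-\min\{n:\Gamma_n\le\tau\}\bigr|\le a.$$

*Moreover, almost surely, for all sufficiently large $n$ and all $m\ge n$,*

$$\|r_{m+2a}\|^{1/(m+a)}\le\|r_n\|^{1/(n+a)}.\tag{2.19}$$

*Proof.* By Lemma 7 and (2.14), all $\Gamma_n$ and, almost surely, all $\|r_n\|$ are positive. Both minima therefore tend to infinity as $\tau\to0$, and (2.15) gives the first claim. The second follows from (2.15) and the monotonicity of $\Gamma_t^{1/t}$. ∎

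Inequality (2.19) says that, up to a bounded delay, the mean reduction factor eventually never deteriorates. This can fail without the perturbation. Let $Ke_j=w_je_{j+1}$ with $0<w_j\le1/(2j)$, and let $f=e_1$. The $n$th unperturbed residual has norm $(\sum_{k=0}^n(w_1\cdots w_k)^{-2})^{-1/2}$, which is comparable to $w_1\cdots w_n$. Taking $w_j=1/(2j)$, except for extremely small weights at sparse indices, violates (2.19) for every $a$.

## 3. Further results and an example.

The curve $\Gamma_n$ also bounds the residuals of the unperturbed equation.

THEOREM 2. *Let $A=I+K$ be invertible, and let $K$ and $C$ satisfy* (2.1). *Then, with $a$ depending only on $\alpha$ and $\beta$,*

$$\psi_n(A)\le L^a\,\frac{W(1)}{|\Delta(1)|}\,\Gamma_{n-a}\qquad(n\ge0).$$

*Proof.* By (2.2), $W\ge|\Delta|\,\|T_\zeta\|$. Hence (2.11) and (2.6) give

$$\|\Delta(\zeta)B_\zeta^{-1}\|\preceq W(\zeta)\qquad\text{for all }\zeta.\tag{3.1}$$

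The proof of the upper estimate in Theorem 1 now applies with $E=0$. ∎

For matrices, the curve is expressed directly through the singular values of the shifts $A-zI$.

COROLLARY 2. *Let $A$ be an invertible $N\times N$ matrix with $\|A\|\le1$, let $\|f\|=1$, and let $0<\varepsilon,\delta<1$. Put*

$$w(z)^2=\int_0^\infty e^{-s}\prod_{1\le j\le N}\bigl(\sigma_j(A-zI)^2+s\varepsilon^2\bigr)\,ds,\qquad\Gamma_t=\sup_v\frac{e^{v(0)}}{w(0)},$$

*where $v$ ranges over the subharmonic functions on $\mathbb C$ with $v\le\log w$ and $v(z)\le(N-t)\log|z|+O(1)$ at infinity. Then, with probability at least $1-\delta$, the GMRES residuals for $\tilde A=A+\varepsilon G_N$ satisfy* (2.14), *with $L=\lceil2N^2/(\varepsilon\delta)\rceil$ and an absolute constant $a$.*

*Proof.* Condition (2.1) holds for $K=A-I$, $c_j=\sqrt\varepsilon$, $\alpha=1/2$, and $\beta=2$. In (2.2) we may replace $\Delta$ by the ordinary determinant without changing (2.3). With $z=1-1/\zeta$, we then have $B_\zeta=\zeta(A-zI)$ and $W(\zeta)=|\zeta|^Nw(z)$. Subtracting $N\log|\zeta|$ and changing variables maps $\mathcal V_t$ onto the stated class. The isolated exceptional points are removable, since the functions are bounded above near them. ∎

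We conclude with an operator without eigenvalues for which the curve can be computed.

COROLLARY 3. *Let $H=L^2(0,1)$, with the basis $e^{2\pi ikx}$, $k=0,1,-1,2,\dots$. Let $K\phi(x)=\int_0^x\phi(y)\,dy$ and $c_j=\varepsilon j^{-3}$, with $\varepsilon>0$. There is a constant $c$ such that, for each unit vector $f$, almost surely*

$$n^{-c}\le4^n\,n!\,\|r_n\|\le n^c\qquad\text{for all large }n.$$

*Proof.* Condition (2.1) holds with $\alpha=1/2$ and $\beta=3$. Since $K$ is quasinilpotent, $\Delta=1$. Below, $c$ denotes various constants independent of $\zeta$ and $n$. Put $\chi(\zeta)=\max(0,-\operatorname{Re}\zeta)$. We have

$$B_\zeta^{-1}\phi=\phi-\zeta\int_0^xe^{-\zeta(x-y)}\phi(y)\,dy.$$

In particular, $B_\zeta^{-1}1=e^{-\zeta x}$, so that (3.1) gives $e^\chi\preceq W$.

For $\phi$ in the range of $C$, two integrations by parts show that $\zeta B_\zeta^{-1}\phi$ equals

$$\phi'(x)-\int_0^xe^{-\zeta(x-y)}\phi''(y)\,dy$$

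plus a multiple of $e^{-\zeta x}$. When $\operatorname{Re}\zeta<0$, we replace $\int_0^x$ by $-\int_x^1$, which changes only that multiple. In both cases the kernel has modulus at most one. Hence $\zeta B_\zeta^{-1}C$ is a uniformly bounded operator plus one of rank at most one, and $\sigma_{j+1}(T_\zeta)\le cj^{-3}$. By (2.2),

$$W\le c\,(1+\|T_\zeta\|)\le c\,(1+|\zeta|)^2e^{\chi}.\tag{3.2}$$

The modified Bessel function $I_n$ vanishes to order $n$ at $0$ and satisfies $|I_n(z)|\le e^{|\operatorname{Re}z|}$. Thus $v=\log|e^{-\zeta/2}I_n(\zeta/2)|\le\chi$. Since $I_n(1/2)\ge4^{-n}/n!$, (2.13) gives $\Gamma_{n-k}\ge4^{-n}/(c\,n!)$ for a fixed $k$ and all $n\ge k$.

Conversely, let $v\in\mathcal V_{n+2}$ with $n\ge1$. By (3.2) and the maximum principle, the subharmonic function $v_1=v-2\log|\zeta|+\operatorname{Re}\zeta/2-c$ satisfies $v_1\le|\operatorname{Re}\zeta|/2$. Substitute $\zeta=4n\xi/(1-\xi^2)$ with $|\xi|<1$. Since $(1\pm\xi)/(1\mp\xi)$ have positive real parts,

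$$v_1(\zeta(\xi))-n\operatorname{Re}\frac{1+\xi^2}{1-\xi^2}\le0.$$

The left-hand side is subharmonic and is at most $n\log|\xi|+O(1)$ near $0$. By the maximum principle, it is at most $n\log|\xi|$ throughout the disc. The point $\zeta=1$ corresponds to some $\xi\in(0,1/(4n))$. Hence $\Gamma_{n+2}\le c\,(e/(4n))^n$. Stirling's formula and (2.15) complete the proof. ∎

In this example $\sigma_j(K)=2/((2j-1)\pi)$, and a trace class perturbation does not change these asymptotics. The right-hand side of (1.1) is thus at least $(\pi+o(1))^{-n}/n!$, which exceeds the actual residual by an exponential factor.

## REFERENCES

[1] J. Banks, J. Garza-Vargas, A. Kulkarni, and N. Srivastava, *Pseudospectral shattering, the sign function, and diagonalization in nearly matrix multiplication time*, Found. Comput. Math., 23 (2023), pp. 1959–2047.

[2] B. Beckermann and T. Helart, *On the sharpness of the weighted Bernstein–Walsh inequality, with applications to the superlinear convergence of conjugate gradients*, arXiv:1707.07871, 2017.

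[3] B. Beckermann and A. B. J. Kuijlaars, *Superlinear convergence of conjugate gradients*, SIAM J. Numer. Anal., 39 (2001), pp. 300–329.

[4] J. Blechta, *Stability of linear GMRES convergence with respect to compact perturbations*, SIAM J. Matrix Anal. Appl., 42 (2021), pp. 436–447.

[5] T. Chen, A. Greenbaum, and T. Trogdon, *GMRES, pseudospectra, and Crouzeix's conjecture for shifted and scaled Ginibre matrices*, arXiv:2303.02042, 2023.

[6] P. D. Dragnev and E. B. Saff, *Constrained energy problems with applications to orthogonal polynomials of a discrete variable*, J. Anal. Math., 72 (1997), pp. 223–259.

[7] M. Embree, *How descriptive are GMRES convergence bounds?*, arXiv:2209.01231, 2022.

[8] Y. V. Fyodorov and B. A. Khoruzhenko, *On absolute moments of characteristic polynomials of a certain class of complex random matrices*, Comm. Math. Phys., 273 (2007), pp. 561–599.

[9] I. C. Gohberg and M. G. Krein, *Introduction to the Theory of Linear Nonselfadjoint Operators*, AMS, Providence, RI, 1969.

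[10] A. Greenbaum, V. Pták, and Z. Strakoš, *Any nonincreasing convergence curve is possible for GMRES*, SIAM J. Matrix Anal. Appl., 17 (1996), pp. 465–469.

[11] Q. Guan and X. Zhou, *Optimal constant in an $L^2$ extension problem and a proof of a conjecture of Ohsawa*, Sci. China Math., 58 (2015), pp. 35–59.

[12] M. Hager and J. Sjöstrand, *Eigenvalue asymptotics for randomly perturbed non-selfadjoint operators*, Math. Ann., 342 (2008), pp. 177–243.

[13] S. Hyvönen and O. Nevanlinna, *Robust bounds for Krylov methods*, BIT, 40 (2000), pp. 267–290.

[14] I. Moret, *A note on the superlinear convergence of GMRES*, SIAM J. Numer. Anal., 34 (1997), pp. 513–516.

[15] O. Nevanlinna, *Convergence of Iterations for Linear Equations*, Birkhäuser, Basel, 1993.

[16] T. Ohsawa and K. Takegoshi, *On the extension of $L^2$ holomorphic functions*, Math. Z., 195 (1987), pp. 197–204.

[17] T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, Cambridge, 1995.

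[18] Y. Saad and M. H. Schultz, *GMRES: A generalized minimal residual algorithm for solving nonsymmetric linear systems*, SIAM J. Sci. Statist. Comput., 7 (1986), pp. 856–869.

[19] P. Śniady, *Random regularization of Brown spectral measure*, J. Funct. Anal., 193 (2002), pp. 291–313.

[20] R. Winther, *Some superlinear convergence results for the conjugate gradient method*, SIAM J. Numer. Anal., 17 (1980), pp. 14–17.
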